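\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}

\title[A Short Proof of Discrete-Time Consensus]{A Short Proof of Consensus for Discrete-Time Linear Multi-Agent Systems with Observer-Type Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short, self-contained proof of the consensus theorem of Li, Duan and Chen for identical, stabilizable and detectable discrete-time linear agents on a fixed directed graph with a spanning tree. By that theorem, an observer-type protocol designed from a modified algebraic Riccati equation has a consensus region containing the disk $|\sigma|\le\delta$ whenever $0<\delta<1/\mu(A)$. Here $\mu(A)$ is the product of the moduli of the eigenvalues of the state matrix $A$ outside the unit circle. The hard step is the solvability of the Riccati equation, which was imported from the theory of lossy networks. We reduce it to one comparison of determinants, which needs no auxiliary gain, canonical form, optimal control result or rank condition. For neutrally stable agents, the open unit disk is obtained by a norm estimate. Finally, formations whose relative offsets are fixed by $A$ are treated by a translation.
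\end{abstract}

\maketitle

\section{Introduction}

Consensus, the problem of making agents agree through exchanges with their neighbors, underlies much of cooperative control. In \cite{jad,sab,ren}, agreement of integrator agents is related to the connectivity of the communication graph. In \cite{fax}, the stability of a formation of identical linear agents is tested one graph eigenvalue at a time. In \cite{tuna}, neutrally stable and detectable discrete-time systems are synchronized by one output coupling that works for every connected topology. In \cite{ldc}, Li, Duan and Chen introduce an observer-type protocol that uses relative outputs, and design it for unstable agents as well.

This paper is concerned with the proof of the latter result, \cite[Theorem 5.2]{ldc}, which we take as the main theorem. For stabilizable and detectable agents, it gives one protocol that achieves consensus on every graph with a spanning tree whose remaining stochastic eigenvalues have modulus at most $\delta$, provided that $0<\delta<1/\mu(A)$. The gain comes from a modified algebraic Riccati equation (MARE). The difficulty is to show that this equation has a solution, and \cite{ldc} quotes that fact from \cite{sino,sch}. The route taken there has two stages. In \cite{sino}, the Riccati iteration is shown to converge if some gain satisfies a Lyapunov-type matrix inequality. The range of parameters for which such a gain exists \cite{sch} then comes from the solution of a mean-square stabilization problem \cite{elia}. Related work identifies the role of $\mu(A)$ in consensusability \cite{you,gu}, and designs other gains by $H_2$ or $H_\infty$ Riccati equations, eigenstructure assignment or small-gain arguments \cite{hm,sto,zcg}.

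The proof given here never looks for an auxiliary gain. If the Riccati iteration diverged, its rescaled limit would be an ellipsoid with the following property: after being shrunk by the factor $\delta$ in an observed direction and mapped by $A$, it still covers itself. These two operations multiply its volume by at most $\delta\mu(A)<1$, which is impossible. The argument treats all eigenvalues of $A$, all output ranks and all positive-definite weights $Q$ at once. It also does without the assumption $\rank B=1$, made in \cite{ldc} when $\mu(A)>1$. The other theorems of \cite{ldc} are proved along the way, with a correction to the final consensus value, and no result of that paper is assumed.

The contribution is this volume proof (Lemma \ref{vol} and Proposition \ref{mare}); the bound itself is known \cite{sch}. Several ingredients are borrowed. The monotone iteration is used in \cite{sino}. Rescaling a divergent orbit is the recession-map device of nonlinear Perron--Frobenius theory \cite{gg}, and the uniqueness argument is the usual one for monotone subhomogeneous maps. Volume counting is familiar from lower bounds on data rates \cite{nair}. The triangularization in Section 2 is standard \cite{fax,ldc}, and Lemma \ref{contr} isolates the calculation common to Propositions 1 and 2 of \cite{ldc}. Both algorithms are those of \cite{ldc}, the first going back to \cite{tuna}.

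Section 2 fixes the notation and reduces the network to matrices of the size of one agent. Consensus regions are recalled in Section 3. Neutrally stable agents are handled in Section 4, and the main theorem is proved in Section 5. Section 6 deals with formations, and Section 7 contains the conclusions.

\section{Notations and Preliminaries}

The superscripts $T$ and $H$ stand for transpose and conjugate transpose, $\otimes$ for the Kronecker product, $\|\cdot\|$ for the Euclidean norm and its induced norm, and $\mathbf 1$ for the all-ones vector. Inequalities between Hermitian matrices refer to the semidefinite order. A matrix is \emph{Schur stable} if its eigenvalues lie in the open unit disk. It is \emph{neutrally stable} if they lie in the closed unit disk and those on the circle are semisimple. The pair $(A,B)$ is \emph{stabilizable} if $A+BK$ is Schur stable for some $K$. The pair $(A,C)$ is \emph{detectable} if $Ax=zx$, $Cx=0$ and $|z|\ge1$ imply $x=0$. Put
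\[
\mu(A)=\prod_z\max\{1,|z|\},
\]
where $z$ runs over the eigenvalues of $A$ with multiplicity.

A directed graph on $N\ge2$ nodes is equipped with a row-stochastic matrix $\mathcal D=(d_{ij})$, where $d_{ij}>0$ exactly when $i=j$ or node $i$ receives information from node $j$. Let $\Gamma_N$ be the set of such weighted graphs that contain a directed spanning tree. For these graphs, $1$ is a simple eigenvalue of $\mathcal D$ and the other eigenvalues $\lambda_2,\dots,\lambda_N$ lie in the open unit disk \cite{ren}. (Indeed, the column of $\mathcal D^{N-1}$ indexed by a root is positive, so $\mathcal D^{N-1}$ strictly contracts the norm $\max_i\xi_i-\min_i\xi_i$ on $\mathbf R^N/\mathbf R\mathbf 1$.) Let $r$ satisfy $r^T\mathcal D=r^T$ and $r^T\mathbf 1=1$. The set $\Gamma_{\le\delta}$ consists of the graphs in $\Gamma_N$ with $|\lambda_i|\le\delta$ for all $i\ge2$.

\subsection{Problem Formulation}

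The agents are
\begin{equation}\label{agent}
x_i^+=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad i=1,\dots,N,
\end{equation}
where $x_i=x_i(k)\in\mathbf R^n$, $x_i^+=x_i(k+1)$, and all matrices are real. The observer-type protocol of \cite{ldc} is
\begin{equation}\label{prot}
v_i^+=(A+BK)v_i+L\sum_{j=1}^Nd_{ij}\bigl(C(v_i-v_j)-(y_i-y_j)\bigr),\qquad u_i=Kv_i .
\end{equation}
For $\sigma\in\mathbf C$, write
\[
A_\sigma=A+(1-\sigma)LC.
\]

\begin{definition}
Protocol \eqref{prot} \emph{achieves consensus} if $x_i(k)-x_j(k)\to0$ as $k\to\infty$, for all $i,j$ and all initial states.
\end{definition}

The next theorem covers Theorems 2.2 and 2.3 of \cite{ldc} together.

\begin{theorem}\label{dec}
Let the graph belong to $\Gamma_N$, and let $A+BK$ and $A_{\lambda_2},\dots,A_{\lambda_N}$ be Schur stable. Then \eqref{prot} achieves consensus. More precisely, $v_i(k)\to0$ and $x_i(k)-w(k)\to0$ for every $i$, where
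\[
w(k)=A^k\sum_{j=1}^Nr_j\bigl(x_j(0)-v_j(0)\bigr).
\]
\end{theorem}

\begin{proof}
Put $e_i=x_i-v_i-w$. By \eqref{agent} and \eqref{prot}, the stacked vectors satisfy
\[
e^+=\bigl(I\otimes A+(I-\mathcal D)\otimes LC\bigr)e,\qquad
v^+=\bigl(I\otimes(A+BK)\bigr)v-\bigl((I-\mathcal D)\otimes LC\bigr)e .
\]
The subspace $E=\{\xi\in\mathbf C^N:r^T\xi=0\}$ is a $\mathcal D$-invariant complement of $\mathbf C\mathbf 1$, and $e(0)\in E\otimes\mathbf C^n$. Triangularize $\mathcal D$ on $E$. The first system, restricted to $E\otimes\mathbf C^n$, becomes block triangular with diagonal blocks $A_{\lambda_2},\dots,A_{\lambda_N}$, so $e\to0$. The second system is Schur stable with an input tending to zero, so $v\to0$. Hence $x_i-w=e_i+v_i\to0$.
\end{proof}

\begin{remark}
The final value stated in \cite[Theorem 2.3]{ldc} omits the terms $v_j(0)$. It is correct if $\sum_jr_jv_j(0)=0$, but not in general. For $A=B=C=1$, $K=L=-1$, $x_i(0)=0$ and $v_i(0)=1$, every $x_i$ tends to $-1$.
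\end{remark}

\section{Discrete-Time Consensus Regions}

Theorem \ref{dec} separates the choice of $L$ from the graph, as follows.

\begin{definition}[\cite{ldc}]
Suppose that $A+BK$ is Schur stable. The \emph{consensus region} of \eqref{prot} is $\mathcal S=\{\sigma\in\mathbf C:A_\sigma\text{ is Schur stable}\}$.
\end{definition}

\begin{corollary}\label{reg}
Protocol \eqref{prot} achieves consensus on every graph in $\Gamma_N$ with $\lambda_2,\dots,\lambda_N\in\mathcal S$.
\end{corollary}

\begin{remark}\label{bdd}
The region $\mathcal S$ is open. Thus, when \cite{ldc} speaks of a consensus region in the form of the disk $|\sigma|\le\delta$, what is meant and proved is that $\mathcal S$ contains this disk. Moreover, $\mathcal S$ is bounded unless $A$ is Schur stable. Indeed, the coefficients of $\det(zI-A_\sigma)$ are polynomials in $\sigma$ that are bounded on $\mathcal S$. If $\mathcal S$ is unbounded, they are constant, and so $A_1=A$ is Schur stable.
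\end{remark}

Both designs below rest on one inequality.

\begin{lemma}\label{contr}
Let $0\le\Pi\le I$, $\sigma\in\mathbf C$ and $Z=I-(1-\sigma)\Pi$. Then
\[
Z^HZ=ZZ^H\le I-(1-|\sigma|^2)\Pi .
\]
\end{lemma}

\begin{proof}
Both products equal $I-2\operatorname{Re}(1-\sigma)\Pi+|1-\sigma|^2\Pi^2$. Now use $\Pi^2\le\Pi$ and $|1-\sigma|^2-2\operatorname{Re}(1-\sigma)=|\sigma|^2-1$.
\end{proof}

\section{Networks with Neutrally Stable Agents}

This section proves Theorem 4.2 of \cite{ldc}.

\begin{algorithm}
Let $A$ be neutrally stable and $(A,B,C)$ stabilizable and detectable.
\begin{itemize}
\item[1)] Take $K$ with $A+BK$ Schur stable. If $A$ is Schur stable, set $L=0$ and stop.
\item[2)] From the real Jordan form, take an invertible matrix $[\,U\ \ W\,]$ with $AU=UM$ and $AW=WX$, where $M$ is orthogonal and $X$ is Schur stable.
\item[3)] Let the rows of $V$ be an orthonormal basis of the row space of $CU$, which is nonzero by detectability.
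\item[4)] Set $L=-UMV^T(CUV^T)^\dagger$, where $\dagger$ denotes a left inverse.
\end{itemize}
\end{algorithm}

Since $CU=(CUV^T)V$, the matrix $CUV^T$ has full column rank, so step 4) makes sense. If $CU$ has full row rank, as is assumed in \cite{ldc}, then $\dagger$ is the ordinary inverse.

\begin{theorem}\label{neutral}
Let $A$ be neutrally stable and $(A,B,C)$ stabilizable and detectable. The consensus region of the protocol from Algorithm 1 contains the open unit disk, and equals it unless $A$ is Schur stable. Hence the protocol achieves consensus on every graph in $\Gamma_N$.
\end{theorem}

\begin{proof}
The case $L=0$ of step 1) is trivial. Otherwise, apply Lemma \ref{contr} to the orthogonal projection $\Pi=V^TV$. From $CU=(CUV^T)V$ we get $CU=CU\Pi$ and $LCU=-UM\Pi$, so $A_\sigma U=UMZ$. As $\range L\subset\range U$, the matrix $A_\sigma$ is block triangular in the basis $[\,U\ \ W\,]$, with diagonal blocks $MZ$ and $X$.

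Let $|\sigma|<1$ and $MZx=zx$ with $|z|\ge1$. Then
\[
\|x\|^2\le\|MZx\|^2=\|Zx\|^2\le\|x\|^2-(1-|\sigma|^2)\|\Pi x\|^2 ,
\]
so $\Pi x=0$. Thus $AUx=zUx$ and $CUx=0$, and detectability gives $x=0$. This shows that $\sigma\in\mathcal S$. If $|\sigma|\ge1$, then $|\det MZ|=|\sigma|^{\rank\Pi}\ge1$, so $\sigma\notin\mathcal S$. Corollary \ref{reg} gives the last assertion.
\end{proof}

\section{Networks with Unstable Agents}

Now let $A$ be arbitrary. For a real matrix $Q>0$, consider the MARE
\begin{equation}\label{ric}
P=APA^T-(1-\delta^2)APC^T(CPC^T+I)^{-1}CPA^T+Q .
\end{equation}
The following lemma is the volume argument described in the introduction.

\begin{lemma}\label{vol}
Let $(A,C)$ be detectable and $0<\delta<1/\mu(A)$. If real symmetric matrices $P$ and $Y$ satisfy
\begin{equation}\label{lim}
0\le Y\le P\le AYA^T,\qquad CYC^T\le\delta^2CPC^T,
\end{equation}
then $P=0$.
\end{lemma}

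\begin{proof}
Suppose that $P=UU^T\ne0$, with $U$ of full column rank. Since $P\le APA^T$, we have $\range U\subset\range AU$, and the two are equal by dimension. Thus $AU=UF$, where $F$ represents $A$ on an invariant subspace, and so $|\det F|\le\mu(A)$. Since $0\le Y\le P$, we can write $Y=UGU^T$ with $0\le G\le I$. Now $P\le AYA^T$ reads $I\le FGF^T$, whence
\begin{equation}\label{det}
1\le(\det F)^2\det G .
\end{equation}
In particular, $F$ has an eigenvalue of modulus at least $1$, so $CU\ne0$ by detectability. By the last inequality in \eqref{lim}, a nonzero row $c$ of $CU$ satisfies $cGc^T\le\delta^2cc^T$. So one eigenvalue of $G$ is at most $\delta^2$, and $\det G\le\delta^2$. Then \eqref{det} gives $1\le\delta^2\mu(A)^2$, a contradiction.
\end{proof}

\begin{proposition}\label{mare}
Let $(A,C)$ be detectable, $Q>0$ and $0<\delta<1/\mu(A)$. Then \eqref{ric} has exactly one positive-definite solution.
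\end{proposition}

\begin{proof}
By the matrix inversion identity, for $P>0$ equation \eqref{ric} reads $P=A\phi(P)A^T+Q$, where
\[
\phi(P)=\delta^2P+(1-\delta^2)(P^{-1}+C^TC)^{-1}.
\]
Since inversion reverses order, $\phi$ is order-preserving, $0<\phi(P)\le P$, and $\phi(tP)\le t\phi(P)$ for $t\ge1$. Also $C(P^{-1}+C^TC)^{-1}C^T=I-(CPC^T+I)^{-1}\le I$.

Put $P_0=Q$, $Y_k=\phi(P_k)$ and $P_{k+1}=AY_kA^T+Q$. As $P_1\ge P_0$, the sequence $P_k$ is nondecreasing. Therefore
\[
0\le Y_k\le P_k\le AY_kA^T+Q,\qquad CY_kC^T\le\delta^2CP_kC^T+I .
\]
If $\|P_k\|\to\infty$, divide by $\|P_k\|$ and pass to a subsequence along which $(P_k,Y_k)/\|P_k\|$ converges. The limit $(P,Y)$ satisfies \eqref{lim} with $\|P\|=1$, contrary to Lemma \ref{vol}. Hence $P_k$ is bounded, and it increases to a solution $P\ge Q$.

Let $P'>0$ be another solution, and let $t\ge1$ be least with $P'\le tP$. Then
\[
P'=A\phi(P')A^T+Q\le tA\phi(P)A^T+Q=tP-(t-1)Q .
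\]
Since $Q>0$, minimality forces $t=1$. Thus $P'\le P$, and $P'=P$ by symmetry.
\end{proof}

\begin{algorithm}
Let $(A,B,C)$ be stabilizable and detectable, $Q>0$ and $0<\delta<1/\mu(A)$.
\begin{itemize}
\item[1)] Take $K$ with $A+BK$ Schur stable.
\item[2)] Set $L=-APC^T(CPC^T+I)^{-1}$, where $P>0$ solves \eqref{ric}.
\end{itemize}
\end{algorithm}

\begin{theorem}[Main theorem]\label{main}
Let $(A,B,C)$ be stabilizable and detectable, $Q>0$ and $0<\delta<1/\mu(A)$. Then Algorithm 2 is well defined, and the consensus region of the resulting protocol contains the disk $|\sigma|\le\delta$. Hence the protocol achieves consensus on every graph in $\Gamma_{\le\delta}$.
\end{theorem}

\begin{proof}
Proposition \ref{mare} supplies $P$. Apply Lemma \ref{contr} to
\[
\Pi=P^{1/2}C^T(CPC^T+I)^{-1}CP^{1/2}=I-(I+P^{1/2}C^TCP^{1/2})^{-1},
\]
which satisfies $0\le\Pi\le I$. Since $A_\sigma P^{1/2}=AP^{1/2}Z$, for $|\sigma|\le\delta$ we obtain
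\[
A_\sigma PA_\sigma^H\le AP^{1/2}\bigl(I-(1-\delta^2)\Pi\bigr)P^{1/2}A^T=P-Q<P .
\]
Thus $\|P^{-1/2}A_\sigma P^{1/2}\|<1$, and $A_\sigma$ is Schur stable. Corollary \ref{reg} finishes the proof.
\end{proof}

\begin{remark}
Theorem \ref{main} contains both cases of \cite[Theorem 5.2]{ldc}. If no eigenvalue of $A$ lies outside the unit circle, then $\mu(A)=1$ and every $0<\delta<1$ is allowed. Otherwise the bound on $\delta$ is the one stated there, and the hypothesis $\rank B=1$ is not needed. By Remark \ref{bdd}, the region is bounded whenever $A$ is not Schur stable.
\end{remark}

\begin{remark}
Although this is not needed above, the volume count is exact. For any $A$, $C$, $Q>0$ and $0<\delta<1$, equation \eqref{ric} has a positive-definite solution if and only if
\begin{equation}\label{exact}
\delta^{\dim C\mathcal U}\,\bigl|\det A|_{\mathcal U}\bigr|<1
\quad\text{for every nonzero $A$-invariant subspace }\mathcal U\subset\mathbf R^n .
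\end{equation}
For sufficiency, put $s=\rank CU$ in the proof of Lemma \ref{vol}. The inequality $cGc^T\le\delta^2cc^T$ holds on the whole row space of $CU$, so $\det G\le\delta^{2s}$ by the min-max principle. Then \eqref{det} contradicts \eqref{exact}, and the proof of Proposition \ref{mare} goes through unchanged.

For necessity, let $P>0$ be a solution and $Y=\phi(P)$. The inequality $AYA^T<P$ is equivalent to $A^TP^{-1}A<Y^{-1}$. Choose a basis matrix $U$ of $\mathcal U$ with $U^TP^{-1}U=I$, and write $AU=UF$ and $s=\rank CU$. Then $F^TF<R:=U^TY^{-1}U$. From $Y\ge\delta^2P$ and $Y\ge(P^{-1}+C^TC)^{-1}$ we get $R\le\delta^{-2}I$ and $R\le I+(CU)^TCU$. So at most $s$ eigenvalues of $R$ exceed $1$, and $(\det F)^2<\det R\le\delta^{-2s}$.
\end{remark}

\begin{example}
Take scalar agents with $A=a>1$ and $B=C=1$. If a gain $L$ gives a region containing $|\sigma|\le\delta$, then $|a+L|+\delta|L|<1$. For $0<\delta<1$ it follows that $\delta a\le\delta|a+L|+\delta|L|<1$. So the bound $1/\mu(A)$ in Theorem \ref{main} cannot be raised in general.
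\end{example}

\section{Application to Formation Control}

Given offsets $h_1,\dots,h_N\in\mathbf R^n$, the formation protocol of \cite{ldc} is \eqref{prot} with $y_i-y_j$ replaced by $y_i-y_j-C(h_i-h_j)$. The following is Theorem 6.2 of that paper.

\begin{theorem}
Assume the hypotheses of Theorem \ref{dec}, and let $(A-I)(h_i-h_j)=0$ for all $i,j$. Then, under the formation protocol, $x_i(k)-x_j(k)\to h_i-h_j$ for all $i,j$.
\end{theorem}

\begin{proof}
Since $A$ fixes $h_i-h_1$, the translated states $x_i-(h_i-h_1)$ and the protocol states $v_i$ obey \eqref{agent} and \eqref{prot}. Apply Theorem \ref{dec}.
\end{proof}

\section{Conclusions}

The consensus theorems of \cite{ldc} for stabilizable and detectable agents have been proved from elementary matrix analysis. For $0<\delta<1/\mu(A)$, the solvability of the MARE follows from the determinant inequality \eqref{det}, with no appeal to mean-square stabilization or to $H_2$ and $H_\infty$ theory. One quadratic inequality then yields the disk $|\sigma|\le\delta$ for general agents and the open unit disk for neutrally stable ones.

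\end{document}
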